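# The Capacity of Faithful Multiple Imputation for Cox Regression with a Diverging Number of Independent Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation is meant to supply one collection of completed datasets from which every regression coefficient can be estimated. We determine how many coefficients it can serve in a Cox model with finitely many incomplete clinical covariates and $q$ fully observed, independent, bounded markers, one of which has a weak effect. A fixed number of completed datasets is analysed by the debiased lasso and pooled by Rubin's rules, and $\log q=o(\sqrt n)$. The imputation procedure is arbitrary, provided it is *faithful*: when no marker has an effect, it reproduces the clinical distribution and leaves the lasso consistent.

If $q/n\to\infty$, every faithful procedure attenuates weak effects by the factor $1-F$, where $F>0$ is the fraction of missing information, and the worst-case coverage of Rubin's interval tends to zero. If $q/n\to\kappa\in(0,\infty)$, a correctly centred pooled estimator is impossible for $\kappa>\kappa_*$. It is attainable for $\kappa<\kappa_*$ when the clinical distribution is known. The capacity $\kappa_*$ has an explicit optimal-transport formula. The barrier persists if each marker has $o(\sqrt n)$ entries missing completely at random. With known clinical and marker distributions, it disappears when that number is of larger order than $\sqrt n$ and still $o(n)$.

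## 1 Introduction

The lung cancer study analysed by Zhang and Li (2026) motivates our question. It has about a thousand patients, and the fitted Cox model contains ten clinical covariates and 51 single nucleotide polymorphisms (SNPs) taken from a genome-wide array. Suppose the whole array were used. Could the missing clinical values be imputed once, so that Rubin's rules give a valid interval for whichever SNP is examined later? Zhang and Li pose the extension to $p\gg n$ covariates as an open problem.

With complete data, such dimensions are no obstacle. Debiasing yields intervals for individual coefficients in sparse linear models (Javanmard and Montanari, 2014) and Cox models (Yu et al., 2021), including coefficients too small to be selected. Xia et al. (2023) allow a dense inverse information matrix when $p<n$. For incomplete covariates, Wang et al. (2019) construct intervals in linear regression without multiple imputation.

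The imputation literature advises that every analysis variable should enter the imputation model, because an omitted variable has its association attenuated (Meng, 1994; Rubin, 1996; Xie and Meng, 2017). Substantive-model-compatible imputation follows this advice for Cox regression (Bartlett et al., 2015). Regularized imputation tries to follow it in high dimensions (Zhao and Long, 2016; Huang and van Buuren, 2026). Zhang and Li (2026) combine both with the debiased lasso. Their normality theorem takes $p$ to be at most a power of $n$ below one, and it assumes that the imputation is proper. Whether a proper imputation exists in larger dimensions is left open.

We answer this existence question in a model with finitely many incomplete clinical covariates and $q$ independent bounded markers, where $\log q=o(\sqrt n)$ and the number $M$ of imputations is fixed. The negative results cover every *faithful* procedure, meaning one that reproduces the clinical distribution and leaves the lasso consistent when all marker effects vanish. The imputer may have unlimited computing power and may know everything except which marker is active.

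First, if the markers are fully observed and $q/n\to\infty$, the standard advice cannot be followed. Every faithful procedure attenuates a weak effect exactly as if the marker had been omitted. Coverage tends to zero for effects of a diverging number of standard errors, up to nearly $\sqrt{2\log(q/n)}$.

Second, when $q/n\to\kappa$, we find the exact threshold $\kappa_*$ for correct centring at effects of order $n^{-1/2}$. A new algorithm, which uses the clinical distribution, achieves correct centring for every $\kappa<\kappa_*$. For $\kappa<\kappa_*/(M+1)$ it also recovers the classical joint limit of the pooled estimator and Rubin's variance.

Third, we locate a second threshold, at order $\sqrt n$ missing entries per marker. Below it the barrier remains. Above it, with a vanishing missing fraction and known clinical and marker distributions, the classical limit is attainable even for $q\gg n$.

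Several ideas have precedents. Bickel and Ritov (2003) ask when one nonparametric estimate can serve many functionals, and Blocker and Meng (2013) study the limits of preprocessing. Our lower bounds use the geometry of projection pursuit: when there are many more random points than dimensions, no projection is far from typical (Diaconis and Freedman, 1984; Bickel et al., 2018). Montanari and Zhou (2022) give Wasserstein bounds for such projections in the proportional regime. Here the points are marker columns and the imputed residuals supply the direction. We know of no earlier dimension threshold for Rubin pooling in Cox regression that covers all faithful procedures.

Section 2 gives the setup, Section 3 the construction and Section 4 the theorems. Section 5 evaluates the capacity in an example, and Section 6 discusses limitations. Proofs are in the Appendix. We report no simulations or data analysis.

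## 2 Preamble

### 2.1 Setup and Notation

There are $n$ independent, identically distributed subjects. Subject $i$ has follow-up time $Y_i$, event indicator $\Delta_i$, clinical covariates $Z_i\in\mathbb R^d$ and markers $G_{i1},\dots,G_{iq}$, so that $p=d+q$. Failure and censoring are independent given the covariates, and the failure hazard is
$$
\lambda_0(t)\exp\Big(Z_i^\top\theta^0+\sum_{j=1}^qG_{ij}\beta_j\Big),\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds .
$$
Entries of $Z_i$ are missing at random, and the probability of the pattern $R_i$ depends only on $(Y_i,\Delta_i,Z_i^{\rm obs})$. The clinical record is $O_i=(Y_i,\Delta_i,R_i,Z_i^{\rm obs})$. The markers are fully observed, except in Section 3.3 and Theorem 4. We write $G_j\in\mathbb R^n$ for the $j$th marker column.

Under $P_h$, an index $J$ is drawn uniformly from $\{1,\dots,q\}$, we set $\beta_J=h/\sqrt n$, and all other $\beta_j$ are zero. A probability under $P_h$ is thus an average over $q$ sparse Cox models. The *clinical law* is the law of $(O,Z)$ under $P_0$.

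Define the martingale residual and its observed-data version by
$$
r(O,z)=\Delta-\Lambda_0(Y)e^{z^\top\theta^0},\qquad \bar r=E_0\{r(O,Z)\mid O\}.
$$
The complete, observed and missing information for a standardized marker are
$$
I_{\rm com}=E_0r(O,Z)^2=E_0\Delta,\qquad I_{\rm obs}=E_0\bar r^{\,2},\qquad I_{\rm mis}=I_{\rm com}-I_{\rm obs}.
$$
The fraction of missing information is $F=I_{\rm mis}/I_{\rm com}$.

### 2.2 Review of debiased lasso inference with Rubin pooling

We use the analysis of Zhang and Li (2026). On a completed dataset, let $\ell_n$ be the negative log partial likelihood divided by $n$. Let $(\hat\theta,\hat\beta)$ minimize $\ell_n(\theta,\beta)+\lambda_n\|(\theta,\beta)\|_1$, and let $\dot\ell$ and $H$ be the gradient and Hessian of $\ell_n$ there. With $e_j$ the basis vector of marker $j$, solve
$$
\hat\Theta_j\in\arg\min\{u^\top Hu:\ \|Hu-e_j\|_\infty\le\gamma_n\}. \tag{1}
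$$
Take a minimizer of least $\ell_1$ norm, or zero if (1) is infeasible. The debiased estimator is $\hat b_j=\hat\beta_j-\hat\Theta_j^\top\dot\ell$, with variance estimate $\hat\Theta_{jj}/n$.

From $M$ completed datasets, let $\bar b_j$ and $\hat V_{B,j}$ be the mean and sample variance of the $\hat b_j^{(m)}$. Let $\hat V_{W,j}$ be the mean of the variance estimates. The interval of Rubin (1987) is
$$
{\rm CI}_j=\bar b_j\pm z\,\hat V_j^{1/2},\qquad \hat V_j=\hat V_{W,j}+(1+M^{-1})\hat V_{B,j}.
$$
Here $z$ is a fixed-level normal quantile, or a Student quantile with at least one degree of freedom.

### 2.3 Faithful imputation procedures

An *imputation procedure* is any measurable function of the observed data and independent random numbers that returns $M$ completed datasets. Imputed values must respect the covariate bound $K$ of Section 4. The procedure may depend on $n$, $h$, the clinical law and the marker law, but not on $J$. Write $\tilde Z_i^{(m)}$ for the completed clinical covariates and $\tilde r_i^{(m)}=r(O_i,\tilde Z_i^{(m)})$.

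The procedure is **faithful** if, for each $m$, the following hold in $P_0$-probability.

- **(F1)** $n^{-1}\sum_if(O_i,\tilde Z_i^{(m)})\to E_0f(O,Z)$ for every bounded continuous $f$.
- **(F2)** $\|\hat\theta^{(m)}-\theta^0\|_1+\|\hat\beta^{(m)}\|_1\to0$.

Condition (F1) says that ordinary summaries of the completed clinical data are consistent. Condition (F2) is a weak form of the conclusion of Theorem 3 in Zhang and Li (2026). Neither involves a rate, and both are required only under $P_0$.

We call the imputations *uncorrelated* if, for $m\ne m'$,
$$
n^{-1}\sum_i(\tilde r_i^{(m)}-\bar r_i)(\tilde r_i^{(m')}-\bar r_i)\to0\quad\text{in }P_0\text{-probability}.
$$

## 3 Proposed Score-Coupled Imputation

### 3.1 The capacity

Let $Q_O$ be the conditional quantile function of $r(O,Z)$ given $O$ under $P_0$. Let $g\sim\mathcal N(0,1)$ be independent of $O$, with distribution function $\Phi$. Define
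$$
\Gamma=E_0\big[g\,Q_O\{\Phi(g)\}\big],\qquad \kappa_*=\frac{\Gamma^2I_{\rm obs}}{I_{\rm mis}^2}. \tag{2}
$$
Thus $\Gamma$ is the largest covariance that a correctly distributed imputed residual can have with $g$. If $F>0$ then $0<\Gamma^2\le I_{\rm mis}$, so $\kappa_*\le(1-F)/F$.

### 3.2 Coupling the imputations to the marker scores

Faithfulness fixes the distribution of the imputed values given $O$. It leaves the imputer free to decide which subjects receive the high draws. We use that freedom by building the sampler's random seeds from the marker matrix.

Let $\Psi(O,g,\omega)$ be a draw of $Z$ from its $P_0$-law given $O$ and $r(O,Z)=Q_O\{\Phi(g)\}$, made with an auxiliary uniform variable $\omega$. For standard normal $g$, this is an exact draw from $P_0(Z\mid O)$.

**Algorithm 1.** The inputs are constants $a,c\ge0$ and a positive definite $M\times M$ matrix $\Omega$ with diagonal entries $1-a^2-c^2$.

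1. Put $x_i=\bar r_i/\sqrt{I_{\rm obs}}$ and compute the marker scores $U_j=n^{-1/2}\sum_ix_iG_{ij}$.
2. Draw independent $w_j\sim\mathcal N_M(0,{\rm Id})$ and set
$$
v_i=q^{-1/2}\sum_j\big(G_{ij}U_j-n^{-1/2}x_i\big),\qquad s_i=a\,v_i\mathbf 1+c\,q^{-1/2}\sum_jG_{ij}w_j .
$$
3. Draw independent $\eta_i\sim\mathcal N_M(0,\Omega)$ and put $g_i=s_i+\eta_i$.
4. Return $\tilde Z_i^{(m)}=\Psi(O_i,g_i^{(m)},\omega_i^{(m)})$, with independent uniform $\omega_i^{(m)}$.

The term subtracted in $v_i$ plays the role of the Onsager correction in message passing (Bayati and Montanari, 2011). We use two tunings.

- **Tuning A:** $c=0$ and $\Omega=(1-a^2){\rm Id}$, where $a<1$.
- **Tuning B:** $c=a$ and $\Omega=(1-a^2){\rm Id}-a^2\mathbf 1\mathbf 1^\top$, where $a^2<1/(M+1)$.

### 3.3 Incomplete markers

Suppose each marker entry is missing with probability $\delta_n$, independently of everything else. Each column can then carry its own correction.

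**Algorithm 2.** Draw the $\tilde Z_i^{(m)}$ independently from $P_0(Z\mid O_i)$. Let $U_j^{\rm obs}$ be $U_j$ with the missing terms omitted, and draw $w_j$ as above. Draw each missing $G_{ij}$ independently from the density $y\mapsto1+t_{ij}^{(m)}y$ relative to the marker law, where
$$
t_{ij}^{(m)}=\frac{I_{\rm mis}}{I_{\rm obs}}\cdot\frac{x_i\,(U_j^{\rm obs}+w_j^{(m)})}{\delta_n\sqrt n},\quad\text{clipped to }[-1/K,1/K].
$$

## 4 Theoretical Results

**Assumption 1.** The dimension $d$ and the clinical law are fixed, and $\|Z\|_\infty\le K$. Follow-up ends at $\tau<\infty$, with $\Lambda_0(\tau)<\infty$ and $P_0(Y=\tau)>0$. The complete-data Cox information for $\theta$ is positive definite under $P_0$.

**Assumption 2.** The $G_{ij}$ are independent and identically distributed, with mean zero, variance one and $|G_{ij}|\le K$. They are independent of the clinical covariates and censoring times.

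**Assumption 3.** $F>0$.

**Assumption 4.** The number $M\ge2$ is fixed, $\liminf q/n>0$ and $\log q=o(\sqrt n)$. Both $\lambda_n$ and $\gamma_n$ tend to zero and are at least $C_0\sqrt{\log q/n}$, for a sufficiently large constant $C_0$.

Assumption 1 is standard. It implies $F<1$, since $\bar r<0$ for subjects censored at $\tau$. Assumption 2 describes standardized, unlinked SNPs with a common genotype distribution. Assumption 3 says that the missing values leave some uncertainty about the relative risk. The constant $C_0$ depends only on $K$ and the clinical law, and in Theorem 3 also on $(\kappa,M,a)$.

**Theorem 1 (Failure of every faithful procedure).** *Suppose Assumptions 1–4 hold, $q/n\to\infty$ and the procedure is faithful.*

*(a) For each fixed $h$ and each $m$, under $P_h$,*
$$
\sqrt n\,\hat b_J^{(m)}\overset d\longrightarrow\mathcal N\big((1-F)h,\ I_{\rm com}^{-1}\big).
$$

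*(b) Let $h=h_n$ satisfy $|h|\to\infty$ and $I_{\rm obs}h^2\le(2-\epsilon)\log(q/n)$ for a fixed $\epsilon\in(0,2)$. Then, under $P_h$,*
$$
\bar b_J/\beta_J\overset p\longrightarrow1-F,\qquad P_h(\beta_J\in{\rm CI}_J)\longrightarrow0 .
$$

Since $J$ is uniform, coverage fails for all but a vanishing fraction of the possible active markers. No faithful procedure can therefore give uniformly valid Rubin intervals over any class of sparse Cox models that contains this one. The next theorem shows where bias becomes unavoidable.

**Theorem 2 (Upper bound on the capacity).** *Suppose Assumptions 1–4 hold, $q/n\to\kappa\in(0,\infty)$ and the procedure is faithful. Every subsequence has a further subsequence along which $\sqrt n\,\bar b_J$ converges in distribution under $P_h$ for every fixed $h$. The mean $\mu(h)$ of the limit is real analytic, and*
$$
\mu'(0)\le1-F+F\sqrt{\kappa_*/\kappa}. \tag{3}
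$$
*Hence, if $\kappa>\kappa_*$, the limit of $\sqrt n(\bar b_J-\beta_J)$ has nonzero mean for all $h$ outside a discrete set. If the imputations are uncorrelated, the same statements hold with $(1-F)/(MF)$ in place of $\kappa_*$.*

The last statement shows that increasing the number of uncorrelated imputations eventually reduces the number of coefficients that can be served. Both the constant $\kappa_*$ and the order $1/M$ are sharp.

**Theorem 3 (Attainability).** *Suppose Assumptions 1–4 hold and $q/n\to\kappa\in(0,\infty)$. Algorithm 1, which uses the clinical law, is faithful under either tuning. The following hold under $P_h$ for every fixed $h$.*

*(a) With Tuning A, $\sqrt n\,\bar b_J$ is asymptotically normal with mean $\{1-F+aF\sqrt{\kappa_*/\kappa}\}h$. If $\kappa<\kappa_*$ and $a=\sqrt{\kappa/\kappa_*}$, then*
$$
\sqrt n(\bar b_J-\beta_J)\overset d\longrightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2\le\{1+F(1-F)\}/I_{\rm obs}.
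$$

*(b) If $\kappa<\kappa_*/(M+1)$, Tuning B with $a=\sqrt{\kappa/\kappa_*}$ gives uncorrelated imputations. With $V_{\rm com}=I_{\rm com}^{-1}$ and $V_{\rm mis}=I_{\rm obs}^{-1}-I_{\rm com}^{-1}$,*
$$
\begin{aligned}
\sqrt n(\bar b_J-\beta_J)&\overset d\longrightarrow\mathcal N\big(0,\ V_{\rm com}+(1+M^{-1})V_{\rm mis}\big),\\
n\hat V_J&\overset d\longrightarrow V_{\rm com}+(1+M^{-1})V_{\rm mis}\,\frac{\chi^2_{M-1}}{M-1},
\end{aligned}\tag{4}
$$
*jointly, with independent limits.*

Theorems 2 and 3(a) identify $\kappa_*$ as the exact threshold for correct centring. Letting $a$ approach one shows that (3) cannot be improved at any $\kappa$. Display (4) is the classical fixed-dimensional limit for proper imputation (Wang and Robins, 1998), obtained here with $q$ proportional to $n$.

**Theorem 4 (Threshold for incomplete markers).** *Suppose Assumptions 1–4 hold and marker entries are missing as in Section 3.3.*

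*(a) If $\delta_n\sqrt n\to0$, Theorems 1 and 2 remain true, however the missing marker entries are filled in within $[-K,K]$.*

*(b) If $\delta_n\sqrt n\to\infty$ and $\delta_n\to0$, then Algorithm 2, which uses the clinical and marker laws, is faithful. It satisfies (4) under $P_h$ for every fixed $h$, even if $q/n\to\infty$.*

Discarding a vanishing fraction of the marker data can therefore restore Rubin's rules. The barrier arises because the imputer has too few entries in which to record the evidence about $q$ markers. Another way round it is to change the pooling rule.

Let $\hat r_i^{(m)}$ be the martingale residuals of the lasso fit with the Breslow estimator. Let $\hat F$ be the sum over $i$ of the sample variance of $\hat r_i^{(1)},\dots,\hat r_i^{(M)}$, divided by $\sum_i\Delta_i$.

**Theorem 5 (Rescaled pooling).** *Under the conditions of Theorem 1, suppose the imputations are uncorrelated. For every fixed $h$, under $P_h$, $\hat F\to F$ in probability and*
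$$
\frac{\bar b_J/(1-\hat F)-\beta_J}{\{\hat V_{W,J}(1-\hat F+\hat F/M)\}^{1/2}/(1-\hat F)}\overset d\longrightarrow\mathcal N(0,1).
$$

The rescaled estimator has asymptotic variance $I_{\rm obs}^{-1}[1+F/\{M(1-F)\}]$, which approaches the observed-data bound as $M$ increases. The rescaling is a form of the missing-information identity of Louis (1982). Von Hippel and Bartlett (2021) use a related estimate of $F$.

## 5 An Explicit Example

Let $Z$ be a single fair binary covariate, missing completely at random with probability $f\in(0,1)$. Put $D=\Lambda_0(Y)|e^{\theta^0}-1|$ and $\rho=P_0(Z=1\mid Y,\Delta)$. For an incomplete subject, the residual takes two values a distance $D$ apart. With $\varphi$ the normal density,
$$
\Gamma=f\,E_0\big[D\,\varphi\{\Phi^{-1}(\rho)\}\big],\qquad I_{\rm mis}=f\,E_0\{D^2\rho(1-\rho)\}.
$$
The factors $f$ cancel in $\Gamma^2/I_{\rm mis}^2$. A small missing fraction makes the unavoidable bias small, but it does not make the capacity large.

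If censoring is independent of $Z$, then $\rho\to1/2$ as $\theta^0\to0$, and
$$
(\theta^0)^2\kappa_*\longrightarrow\frac{8\{E\Lambda_0(Y)\}^3}{\pi\{E\Lambda_0(Y)^2\}^2},
$$
with expectations taken at $\theta^0=0$. The right side approaches $2/\pi$ as censoring vanishes.

## 6 Discussion

In this model, a faithful imputation can centre the estimates of about $\kappa_*n$ fully observed markers and no more. Far beyond that number, no choice of prior, penalty or sampler removes the attenuation of weak effects. An extension of Rubin pooling to $p\gg n$ must give up faithfulness, re-impute part of each column, or change the analysis or pooling rule.

The results have limits. The constructions establish sharpness for a single local effect among independent markers, with known nuisance distributions. They do not address inference for the clinical coefficients. Theorem 5 is also local, and its rescaling is not intended for strong effects that the imputer has already captured.

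The constant $\kappa_*$ is exact for centring only. For the full limit (4) with uncorrelated imputations, we prove attainability below $\kappa_*/(M+1)$ and impossibility above $(1-F)/(MF)$. Closing this gap, settling $\kappa=\kappa_*$, allowing $M$ to grow and computing the capacity under linkage disequilibrium remain open.

## 7 Appendix: Proofs

### 7.1 Preliminaries

The letter $C$ denotes constants free of $n$, and $\mathcal O=(O_1,\dots,O_n)$. "Data" includes the imputer's random numbers but not $J$. We use four standard facts.

- **(T1)** If $X_1,\dots,X_q$ are i.i.d. in $\mathbb R^n$ and $\mathcal H$ ranges over half-spaces, then
$$
E\sup_{\mathcal H}\Big|q^{-1}\sum_j(\psi1_{\mathcal H})(X_j)-E(\psi1_{\mathcal H})(X_1)\Big|\le C\{nE\psi(X_1)^2/q\}^{1/2}.
$$
This is the maximal inequality for VC dimension $n+1$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).
- **(T2)** $E\|G\|_{\rm op}^2\le C(n+q)$ (Vershynin, 2018, Theorem 4.4.5).
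- **(T3)** Among couplings of two square-integrable real laws, the quantile coupling maximizes the expected product (the Hoeffding–Fréchet inequality).
- **(T4)** If a statistic and a likelihood ratio converge jointly under the null to $(S,L)$ with $EL=1$, then the alternatives are contiguous. Under them, the statistic converges to the law $B\mapsto E\{L1(S\in B)\}$ (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).

A bounded measurable function $\phi(O)$ can be approximated in $L^1(P_0)$ by bounded continuous functions. The law of large numbers for the $O_i$ therefore extends (F1) to products $\phi(O)f(O,z)$. In particular, in $P_0$-probability,
$$
n^{-1}\sum_i\bar r_i\tilde r_i^{(m)}\to I_{\rm obs},\qquad n^{-1}\sum_i(\tilde r_i^{(m)})^2\to I_{\rm com}. \tag{S.1}
$$

The observed-data likelihood ratio for adding $t$ to one subject's log hazard is
$$
\mathcal L(O,t)=E_0\big[\exp\{\Delta t-\Lambda_0(Y)e^{Z^\top\theta^0}(e^t-1)\}\mid O\big]=1+t\bar r+O(t^2). \tag{S.2}
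$$
It has mean one and three uniformly bounded derivatives near zero. Put $L_j=\prod_i\mathcal L(O_i,hG_{ij}/\sqrt n)$. For any bounded function $\phi(j)$ of $j$ and the data,
$$
E_h\phi(J)=E_0\Big\{q^{-1}\sum_jL_j\phi(j)\Big\}. \tag{S.3}
$$
For fixed $h$, Taylor expansion gives, under $P_0$,
$$
\log L_J=h\sqrt{I_{\rm obs}}\,U_J-h^2I_{\rm obs}/2+o_p(1),\qquad U_J\overset d\to\mathcal N(0,1). \tag{S.4}
$$

Let $N=\lceil n/\log q\rceil$, so that $N=o(n)$. For $y\in\mathbb R^n$ define
$$
D_j(y)=|y^\top G_j|+\max_k\Big|\sum_iy_i\{G_{ij}G_{ik}-1(j=k)\}\Big|.
$$

**Lemma 1.** *With probability tending to one, $\sum_{j\in\mathcal S}D_j(y)\le CN\sqrt{n\log q}\,\|y\|_\infty$ for all $y$ and all sets $\mathcal S$ of $N$ markers.*

*Proof.* By convexity and homogeneity it suffices to take $y\in\{-1,1\}^n$. Fix $y$ and $\mathcal S$. For each $j\in\mathcal S$, choose a vector $\xi_j$ among $\pm G_j$ and $\pm\{G_{ij}G_{ik}-1(j=k)\}_{i\le n}$ with $k\le j$.

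Reveal the columns in increasing order. Then $\sum_{j\in\mathcal S}y^\top\xi_j$ is a sum of $nN$ bounded martingale differences. By Azuma's inequality, it exceeds $t$ with probability at most $\exp\{-t^2/(CnN)\}$.

The number of choices of $y$, $\mathcal S$ and the $\xi_j$ is at most $2^n\{2q(q+1)\}^N\le e^{Cn}$. Hence, with probability tending to one, all these sums are at most $Cn\sqrt N\le CN\sqrt{n\log q}$. Revealing the columns in decreasing order handles $k>j$. ∎

**Lemma 2.** *For a faithful procedure there is a data-dependent set $\mathcal E$ of at most $MN$ markers with the following properties under $P_0$. With probability tending to one, for all $m$ and all $j\notin\mathcal E$,*
$$
\sqrt n\,\hat b_j^{(m)}=\hat\Theta_{jj}^{(m)}\,n^{-1/2}G_j^\top\hat r^{(m)}. \tag{S.5}
$$
*Moreover, $\max_{j\notin\mathcal E}|\hat\Theta_{jj}^{(m)}-I_{\rm com}^{-1}|$ and $\|\hat r^{(m)}-\tilde r^{(m)}\|_\infty$ are $o_p(1)$.*

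*Proof.* Fix $m$ and suppress it. By (F2), the fitted linear predictors equal $\tilde Z_i^\top\theta^0+o_p(1)$ uniformly in $i$. Apply the extension of (F1) to $1(Y\ge t)$ and $1(Y>t)$. Monotonicity in $t$ then gives
$$
n^{-1}\sum_i1(Y_i\ge t)e^{\tilde Z_i^\top\theta^0}\to E_0\{1(Y\ge t)e^{Z^\top\theta^0}\}
$$
uniformly on $[0,\tau]$. The limit is bounded away from zero, so the Breslow estimator converges uniformly to $\Lambda_0$. This proves $\|\hat r-\tilde r\|_\infty=o_p(1)$.

Let $A_i=\Delta_i-\hat r_i$ be the fitted cumulative hazards, which satisfy $\sum_iA_i=\sum_i\Delta_i$. Let $\pi_l\in\mathbb R^n$ be the vector of normalized risk-set weights at $Y_l$. With probability tending to one, $\|A\|_\infty$ and $\max_l\|n\pi_l\|_\infty$ are at most $C$. For the completed design matrix $\tilde X$,
$$
\dot\ell=-n^{-1}\tilde X^\top\hat r,\qquad H=n^{-1}\tilde X^\top\Big\{{\rm diag}(A)-\sum_l\Delta_l\pi_l\pi_l^\top\Big\}\tilde X .
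$$
Write $\bar\Delta=n^{-1}\sum_i\Delta_i$. It follows that
$$
|\dot\ell_j|+\|He_j-\bar\Delta e_j\|_\infty\le\frac1n\Big\{D_j(\hat r)+D_j(A)+\sum_{k\le d}D_j\big((A_i\tilde Z_{ik})_i\big)+\frac Kn\sum_lD_j(n\pi_l)\Big\}. \tag{S.6}
$$
By Lemma 1, the sum of the right side over any $N$ markers is at most $C_1N\sqrt{\log q/n}$. So the right side exceeds $C_1\sqrt{\log q/n}$ for fewer than $N$ markers. Put these in $\mathcal E$, for each $m$. Off the good event, take $\mathcal E$ empty.

Let $j\notin\mathcal E$. For large $C_0$ we have $|\dot\ell_j|<\lambda_n$, which forces $\hat\beta_j=0$. We also have $|H_{kj}|\le\gamma_nH_{jj}$ for every other coordinate $k$. Hence $u^*=(1-\gamma_n)e_j/H_{jj}$ is feasible in (1).

Every feasible $u$ satisfies $(Hu)_j\ge1-\gamma_n$. By Cauchy–Schwarz, $u^\top Hu\ge(1-\gamma_n)^2/H_{jj}$, so $u^*$ is a minimizer. The same constraint gives $\|u\|_1\ge(1-\gamma_n)/H_{jj}$, with equality only at $u^*$. Thus $\hat\Theta_j=u^*$. Since $\bar\Delta\to I_{\rm com}$, the lemma follows. ∎

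When $q/n\to\kappa$, (T2) gives
$$
q^{-1}\sum_j\{n^{-1/2}G_j^\top(\hat r^{(m)}-\tilde r^{(m)})\}^2\le q^{-1}\|G\|_{\rm op}^2\,\|\hat r^{(m)}-\tilde r^{(m)}\|_\infty^2=o_p(1).
$$
It also gives $E_0(S_J^{(m)})^2\le C$ for $S_j^{(m)}=n^{-1/2}G_j^\top\tilde r^{(m)}$. Since $P_0(J\in\mathcal E)\le MN/q\to0$, we obtain, under $P_0$,
$$
\sqrt n\,\hat b_J^{(m)}=S_J^{(m)}/I_{\rm com}+o_p(1),\qquad n\hat V_{W,J}=I_{\rm com}^{-1}+o_p(1). \tag{S.7}
$$
By (S.4) and contiguity, (S.7) also holds under $P_h$ for fixed $h$.

**Lemma 3.** *Suppose $q/n\to\infty$ and $I_{\rm obs}h^2\le(2-\epsilon)\log(q/n)$.*

*(i) The laws of the data under $P_h$ and $P_0$ are at total variation distance $o(1)$, and $P_h(J\in\mathcal E)\to0$.*

*(ii) Let $\hat y\in\mathbb R^n$ be any function of the data. Suppose that, under $P_0$, $\|\hat y\|_\infty\le C$ with probability tending to one and $n^{-1}\|\hat y\|_2^2\to\sigma^2>0$ in probability. Then, under $P_h$,*
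$$
n^{-1/2}G_J^\top\hat y-h\,n^{-1}\sum_i\bar r_i\hat y_i\overset d\longrightarrow\mathcal N(0,\sigma^2).
$$

*Proof.* Assumption 4 gives $h^4=o(n)$. Put $B_n=(q/n)^{1-\epsilon/4}$. By (S.2), under $P_h$ the variable $\log L_J$ has mean $\{1+o(1)\}h^2I_{\rm obs}/2$ and variance $O(h^2)$. Chebyshev's inequality yields
$$
\alpha_n:=P_h(L_J>B_n)=E_0\{L_11(L_1>B_n)\}\to0 .
$$
Also $E_0\{L_1^21(L_1\le B_n)\}\le B_n$.

Let $\bar L=E_0(L_1\mid\mathcal O)$. Because $EG_{ij}=0$, it is a product of $n$ independent mean-one factors of the form $1+O(h^2/n)$. Hence $E_0(\bar L-1)^2=O(h^4/n)\to0$.

(i) Under $P_0$ the $L_j$ are i.i.d. given $\mathcal O$. Truncating at $B_n$ gives
$$
E_0\Big|q^{-1}\sum_jL_j-1\Big|\le\sqrt{B_n/q}+2\alpha_n+E_0|\bar L-1|\to0,
$$
which is the first claim. By (S.3), $P_h(J\in\mathcal E)\le\alpha_n+B_nMN/q\to0$.

(ii) Let $\nu$ be the law of a column with density $L_1/\bar L$ relative to its null law, given $\mathcal O$. Let $\hat{\mathcal H}$ be any data-dependent half-space. Apply (S.3), and then (T1) conditionally on $\mathcal O$ with $\psi=L_11(L_1\le B_n)$. This gives
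$$
\big|P_h(G_J\in\hat{\mathcal H})-E_0\{\bar L\,\nu(\hat{\mathcal H})\}\big|\le C\sqrt{nB_n/q}+2\alpha_n\to0. \tag{S.8}
$$
Under $\nu$ the entries are independent and bounded. By (S.2), their means are $h\bar r_i/\sqrt n+O(h^2/n)$ and their variances are $1+o(1)$, uniformly. For fixed $t$, take
$$
\hat{\mathcal H}=\Big\{u:\ n^{-1/2}u^\top\hat y-hn^{-1}\sum_i\bar r_i\hat y_i\le t\Big\}.
$$
The Berry–Esseen theorem and $h^2/\sqrt n\to0$ give $\nu(\hat{\mathcal H})\to\Phi(t/\sigma)$ in $P_0$-probability. Now use (S.8) and $E_0|\bar L-1|\to0$. ∎

### 7.2 Proofs of the theorems

**Proof of Theorem 1.** By Lemma 3(i), the conclusions of Lemma 2 and (S.1) hold under $P_h$, and $J\notin\mathcal E$ with probability tending to one. Apply Lemma 3(ii) with $\hat y=\hat r^{(m)}$. Then
$$
\sqrt n\,\hat b_J^{(m)}=\{I_{\rm com}^{-1}+o_p(1)\}\big[h\{I_{\rm obs}+o_p(1)\}+\zeta_n^{(m)}\big],\qquad \zeta_n^{(m)}\overset d\to\mathcal N(0,I_{\rm com}).
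$$
For fixed $h$ this is (a).

If $|h|\to\infty$, each $\sqrt n\,\hat b_J^{(m)}$ equals $(1-F)h+o_p(|h|)$. Thus $n\hat V_{B,J}=o_p(h^2)$, while $n\hat V_{W,J}=O_p(1)$. The interval has half-width $o_p(|\beta_J|)$, and its centre is at distance $\{F+o_p(1)\}|\beta_J|$ from $\beta_J$. This proves (b). ∎

**Proof of Theorem 2.** Let $\bar S_j$ and $\tilde r_i^{\rm av}$ be the averages over $m$ of $S_j^{(m)}$ and $\tilde r_i^{(m)}$. The definition of $v_i$ in Algorithm 1 gives the identity
$$
\frac1q\sum_jU_j\bar S_j=\frac1n\sum_ix_i\tilde r_i^{\rm av}+\sqrt{\frac nq}\cdot\frac1n\sum_iv_i\tilde r_i^{\rm av}. \tag{S.9}
$$
The first term on the right is bounded, and it converges to $\sqrt{I_{\rm obs}}$ by (S.1).

Under $P_0$ and given $\mathcal O$, each $v_i$ is a normalized sum of $q$ i.i.d. centred variables. These have bounded fourth moments and variance $n^{-1}\sum_lx_l^2+O(1/n)\to1$. So $v_i$ is conditionally asymptotically standard normal, uniformly in $i$.

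Choose $i$ uniformly at random, and consider any subsequential weak limit $(O,Z,v)$ of $(O_i,\tilde Z_i^{(m)},v_i)$. By (F1), $(O,Z)$ has the clinical law. By the preceding paragraph, $v$ is standard normal and independent of $O$. Applying (T3) conditionally on $O$ gives $E\{v\,r(O,Z)\}\le\Gamma$.

The function $r$ is bounded and continuous, and $v_i$ is bounded in $L^2$, so these expectations converge along the subsequence. Taking expectations in (S.9) gives
$$
\limsup E_0(U_J\bar S_J)\le\sqrt{I_{\rm obs}}+\Gamma/\sqrt\kappa. \tag{S.10}
$$

Both $E_0U_J^4$ and $E_0\bar S_J^2$ are bounded. Hence $(U_J,\bar S_J)$ is tight and its product is uniformly integrable. Pass to a subsequence with limit $(U,S)$. By (S.4), (S.7) and (T4), $\sqrt n\,\bar b_J$ converges under every $P_h$ to a law with mean
$$
\mu(h)=I_{\rm com}^{-1}E\big[S\exp\{h\sqrt{I_{\rm obs}}\,U-h^2I_{\rm obs}/2\}\big].
$$
This function is analytic because $S\in L^2$ and $U$ is normal. By (S.10) and (2),
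$$
\mu'(0)=\frac{\sqrt{I_{\rm obs}}\,E(US)}{I_{\rm com}}\le1-F+\frac{\Gamma\sqrt{I_{\rm obs}}}{I_{\rm com}\sqrt\kappa}=1-F+F\sqrt{\kappa_*/\kappa}.
$$
If $\kappa>\kappa_*$, then $\mu(h)-h$ is analytic and not identically zero, so its zeros are isolated.

For uncorrelated imputations, (S.1) gives $n^{-1}\sum_i(\tilde r_i^{\rm av}-\bar r_i)^2\to I_{\rm mis}/M$. Also $E_0(v_i\bar r_i)=0$. Cauchy–Schwarz then gives (S.10) with $\sqrt{I_{\rm mis}/M}$ in place of $\Gamma$. This replaces $\kappa_*$ by $I_{\rm obs}/(MI_{\rm mis})=(1-F)/(MF)$. ∎

**Proof of Theorem 3.** We work under $P_0$ until Step 4. Let $f_i$ be uniformly bounded functions of $(\tilde Z_i^{(m)})_{m\le M}$ that may also depend on $\mathcal O$. Let $\mu_i(s)$ be the mean of $f_i$ over $(\eta_i,\omega_i)$ when $s_i=s$. It is the convolution of a bounded function with a fixed nondegenerate Gaussian density. Its first two derivatives are therefore uniformly bounded.

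*Step 1: condition (F1).* Fix $i\ne i'$ and condition on $\mathcal O$. The pair $(s_i,s_{i'})$ is a normalized sum of $q$ i.i.d. centred vectors with bounded fourth moments. Direct calculation gives
$$
{\rm Var}(G_{ij}U_j\mid\mathcal O)=1+o(1),\qquad {\rm Cov}(G_{ij}U_j,G_{i'j}U_j\mid\mathcal O)=x_ix_{i'}/n .
$$
The terms $G_{ij}w_j$ and $G_{i'j}w_j$ are uncorrelated with each other and with both of these variables. Uniformly in $i\ne i'$, the pair therefore converges to two independent copies of $s_\infty\sim\mathcal N_M(0,a^2\mathbf 1\mathbf 1^\top+c^2{\rm Id})$.

Let $\phi_i$ be uniformly bounded, uniformly Lipschitz functions determined by $\mathcal O$. Chebyshev's inequality gives
$$
n^{-1}\sum_i\big[\phi_i(s_i)-E\{\phi_i(s_\infty)\mid\mathcal O\}\big]=o_p(1). \tag{S.11}
$$
Each coordinate of $g_\infty=s_\infty+\eta$ is standard normal, and $n^{-1}\sum_i\{f_i-\mu_i(s_i)\}=o_p(1)$ by conditional independence. Taking $\phi_i=\mu_i$ proves (F1). Under Tuning B, $g_\infty$ has identity covariance, so the imputations are also uncorrelated.

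*Step 2: condition (F2).* Let $s_i^{-j}$ be $s_i$ without the terms of column $j$, and put $d_j=aU_j\mathbf 1+cw_j$. Then
$$
s_i-s_i^{-j}=q^{-1/2}\big(G_{ij}d_j-an^{-1/2}x_i\mathbf 1\big).
$$
Write $n^{-1/2}\sum_iG_{ij}f_i=W_1+W_2+W_3$, where
$$
\begin{aligned}
W_1&=n^{-1/2}\sum_iG_{ij}\{f_i-\mu_i(s_i)\},\\
W_2&=n^{-1/2}\sum_iG_{ij}\,\mu_i(s_i^{-j}),\\
W_3&=n^{-1/2}\sum_iG_{ij}\{\mu_i(s_i)-\mu_i(s_i^{-j})\}.
\end{aligned}
$$
Hoeffding's inequality applies to $W_1$ given $(\mathcal O,G,w)$. It applies to $W_2$ given $\mathcal O$, $w$ and the other columns. Also $|W_3|\le C(1+\|d_j\|_2)$. The sum thus has uniformly sub-Gaussian tails.

Apply this to $f_i=\Delta_i$ and to $f_i=1(Y_i\ge Y_l)\exp(\theta^\top\tilde Z_i^{(m)})$. Here $l\le n$, and $\theta$ ranges over an $n^{-1}$-net of the unit ball around $\theta^0$. The number of functions and markers is polynomial in $q$. With probability tending to one, all the sums are therefore at most $C\sqrt{\log q}$ in absolute value. Lipschitz continuity extends the bound to the whole ball.

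Let $\check\theta$ be any lasso fit on the completed clinical covariates alone. By the extension of (F1), its convex objective converges pointwise, up to an additive constant, to the population Cox objective. That objective has the unique minimizer $\theta^0$, so $\check\theta\to\theta^0$ in probability.

The residuals of this fit are linear combinations of the functions just considered, and the coefficients have bounded total absolute value. Hence
$$
\max_j|\partial_{\beta_j}\ell_n(\check\theta,0)|\le C\sqrt{\log q/n}<\lambda_n .
$$
By convexity, every full lasso solution has $\hat\beta=0$ and is a clinical-only fit. This proves (F2), so (S.7) applies.

*Step 3: the null limit.* Fix $j$ and $t\in\mathbb R^M$, and take $f_i=\sum_mt_m\tilde r_i^{(m)}$. Formula (S.11) remains true with $s_i^{-j}$ in place of $s_i$. It also remains true with weights $G_{ij}^2$, since column $j$ is independent of $(\mathcal O,s^{-j})$. Taylor expansion gives
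$$
W_3=\sqrt{n/q}\;d_j^\top\,n^{-1}\sum_iG_{ij}^2\nabla\mu_i(s_i^{-j})+o_p(1).
$$
The $m$th coordinate of $E\{\nabla\mu_i(s_\infty)\mid\mathcal O\}$ is
$$
t_m\frac{d}{dy}E_g\big[Q_{O_i}\{\Phi(g+y)\}\big]\Big|_{y=0}=t_mE_g\big[g\,Q_{O_i}\{\Phi(g)\}\big].
$$
Averaging over $i$ yields $W_3=\Gamma\kappa^{-1/2}t^\top d_j+o_p(1)$.

Given $(\mathcal O,G,w)$, the variable $W_1$ is asymptotically centred normal. By (S.11), its conditional variance tends to a constant $\sigma_1^2$. It is therefore asymptotically independent of $(U_j,W_2,w_j)$.

Given $\mathcal O$, $w$ and the other columns, $(U_j,W_2)$ is asymptotically centred normal. Its variances are $1$ and $\sigma_2^2=\lim n^{-1}\sum_i\mu_i(s_i^{-j})^2$. Its covariance is $\lim n^{-1}\sum_ix_i\mu_i(s_i^{-j})=\sqrt{I_{\rm obs}}\,t^\top\mathbf 1$.

Let $\Xi$ be the covariance matrix of the variables $Q_O\{\Phi(g_\infty^{(m)})\}-\bar r$, $m\le M$. Its diagonal entries equal $I_{\rm mis}$. The sum $\sigma_1^2+\sigma_2^2$ is the limiting mean square of $f_i$, which equals $t^\top(I_{\rm obs}\mathbf 1\mathbf 1^\top+\Xi)t$. Jointly with $U_j\to U$, we conclude that
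$$
(S_j^{(m)})_{m\le M}\overset d\longrightarrow\Big(\sqrt{I_{\rm obs}}+\frac{a\Gamma}{\sqrt\kappa}\Big)U\mathbf 1+\frac{c\Gamma}{\sqrt\kappa}\,w+\zeta. \tag{S.12}
$$
Here $U\sim\mathcal N(0,1)$, $w\sim\mathcal N_M(0,{\rm Id})$ and $\zeta\sim\mathcal N_M(0,\Xi)$ are independent. The law of $(U_j,S_j)$ does not depend on $j$, so (S.12) holds for $J$.

*Step 4: local alternatives.* By (S.4) and (T4), the limit under $P_h$ is obtained by adding $h\sqrt{I_{\rm obs}}$ to $U$. With (S.7), this gives the mean stated in (a).

If $a=\sqrt{\kappa/\kappa_*}$, then $a\Gamma/\sqrt\kappa=I_{\rm mis}/\sqrt{I_{\rm obs}}$. Jointly in $m$,
$$
\sqrt n(\hat b_J^{(m)}-\beta_J)\overset d\longrightarrow\frac U{\sqrt{I_{\rm obs}}}+\frac1{I_{\rm com}}\Big(\frac ca\cdot\frac{I_{\rm mis}}{\sqrt{I_{\rm obs}}}\,w_m+\zeta_m\Big).
$$
Under Tuning A, the average over $m$ has variance at most $I_{\rm obs}^{-1}+I_{\rm mis}/I_{\rm com}^2=\{1+F(1-F)\}/I_{\rm obs}$.

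Under Tuning B, $\Xi=I_{\rm mis}{\rm Id}$. The second terms are then independent normal variables with variance
$$
(I_{\rm mis}^2/I_{\rm obs}+I_{\rm mis})/I_{\rm com}^2=V_{\rm mis}.
$$
Their sample mean and sample variance are independent, which gives (4). ∎

**Proof of Theorem 4.** (a) By a Chernoff bound, with probability tending to one every column has at most $2n\delta_n+C\log q=o(\sqrt n)$ missing entries. In the formulas for $\dot\ell$ and $H$ in Lemma 2, keep $\hat r$, $A$ and the $\pi_l$ fixed, and replace the completed marker columns by the true ones. Every entry changes by $o(n^{-1/2})$. So Lemma 2 holds with the true $G_j$ and an additional $o_p(1)$ in (S.5).

The remaining arguments use only that the imputations are functions of $(\mathcal O,G)$ and independent random numbers. This is still true when the missingness indicators of the markers are counted among those random numbers.

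(b) Work under $P_0$. Condition (F1) follows from the law of large numbers. Fix $m$, and let $G'$ be the marker matrix completed by draws from the marker law itself. Its entries are i.i.d. and independent of the completed clinical data.

Couple $G'$ with the output of Algorithm 2 so that the missing entries differ independently, each with probability at most $K|t_{ij}^{(m)}|$. With probability tending to one, every column has at most $2n\delta_n$ missing entries and $\max_j|U_j^{\rm obs}+w_j^{(m)}|\le C\sqrt{\log q}$. A Chernoff bound then shows that the two matrices differ in at most $C\sqrt{n\log q}$ entries of each column.

The clinical-only lasso fit is consistent, as in Step 2 above. At this fit, the vectors appearing in (S.6) are independent of $G'$. Hoeffding's inequality and the coupling therefore bound the left side of (S.6) by $C\sqrt{\log q/n}$ for every marker. The full lasso thus equals the clinical-only fit, and (F2) holds. Moreover, (S.5) holds for all markers, with the completed columns.

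Fix $j$. Since $\delta_n\to0$, we have $U_j^{\rm obs}=U_j+o_p(1)$. Also
$$
n^{-1}\hat r^{(m)\top}\hat r^{(m')}\to I_{\rm obs}+1(m=m')I_{\rm mis},\qquad n^{-1}x^\top\hat r^{(m)}\to\sqrt{I_{\rm obs}} .
$$
By the conditional central limit theorem, the observed entries contribute $\sqrt{I_{\rm obs}}\,U\mathbf 1+\zeta$ to the limit of the $M$ scores in (S.5). Here $\zeta\sim\mathcal N_M(0,I_{\rm mis}{\rm Id})$ is independent of $(U,w_j)$.

Since $\delta_n\sqrt n\to\infty$, clipping is inactive in column $j$ with probability tending to one. An imputed entry has conditional mean $t_{ij}^{(m)}$. The imputed entries therefore contribute
$$
n^{-1/2}\sum_{i:\,G_{ij}\text{ missing}}\hat r_i^{(m)}t_{ij}^{(m)}+O_p(\sqrt{\delta_n})=\frac{I_{\rm mis}}{\sqrt{I_{\rm obs}}}\,(U_j+w_j^{(m)})+o_p(1).
$$
The total has the same limit as (S.12) under Tuning B with $a=\sqrt{\kappa/\kappa_*}$. Step 4 above now gives (4). ∎

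**Proof of Theorem 5.** By (S.1), Lemma 2 and uncorrelatedness,
$$
n^{-1}\hat r^{(m)\top}\hat r^{(m')}\to I_{\rm obs}+1(m=m')I_{\rm mis}
$$
in $P_0$-probability. By Lemma 3(i), this also holds under $P_h$. Hence $\hat F\to F$.

Apply Lemma 3(ii) with $\hat y=M^{-1}\sum_m\hat r^{(m)}$, for which $\sigma^2=I_{\rm obs}+I_{\rm mis}/M$. Together with (S.5), this gives
$$
\sqrt n\,\bar b_J\overset d\longrightarrow\mathcal N\big((1-F)h,\ (1-F+F/M)/I_{\rm com}\big).
$$
Since $n\hat V_{W,J}\to I_{\rm com}^{-1}$, Slutsky's theorem completes the proof. ∎
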